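# Vector-valued gradient estimates for elliptic systems with measurable coefficients - application to least-squares approximation of parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a uniformly elliptic Dirichlet problem with measurable coefficients, the operator that maps divergence-form data to the gradient of the solution is in general bounded on $L^p$ only for $p$ close to 2. We prove that it is nevertheless bounded on $L^2(D,\ell^p)$ for every $1<p<\infty$. This holds on any bounded Lipschitz domain $D$, for any system with bounded, pointwise coercive coefficients. The main step is a Lipschitz estimate, valid outside a Carleson family of cubes that depends only on the coefficients.

We apply this result to uniformly elliptic diffusion coefficients $\bar a+\sum_j y_j\psi_j$, $y\in[-1,1]^{\mathbb N}$, such that $\sum_j j^\sigma|\psi_j|$ is bounded for some $\sigma>0$. This covers inclusions of arbitrary shape. For every $s<\sigma$, the Taylor series of the gradient converges absolutely at rate $s$, half an order beyond the known bound. Given $n$ uniform samples and $n$ samples from an arbitrary law $\rho$, a penalized least-squares method then has, with high probability, uniform error $O(n^{-s})$ and $L^2(\rho)$ error $O(n^{-s-1/2})$. For uniform $\rho$, no sampling method improves on the exponents $\sigma$ and $\sigma+1/2$ over this class.

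**Keywords:** measurable coefficients, vector-valued inequalities, polynomial approximation, least squares, parametric PDEs.

**AMS classification:** 35B65, 35J47, 41A25, 42B37, 65N15

## 1 Introduction

A standard model in uncertainty quantification is the equation

$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D, \tag{1}$$

on a bounded Lipschitz domain $D\subset\mathbb R^q$, with $f\in H^{-1}(D)$ and

$$a(x,y)=\bar a(x)+\sum_{j\ge1}y_j\psi_j(x),\qquad 0<r\le a(x,y)\le R,\qquad y\in\Gamma:=[-1,1]^{\mathbb N}. \tag{2}$$

The solution $u(y)$ belongs to $X:=H^1_0(D)$, normed by $\|\nabla v\|_{L^2}$. We write $\|f\|$ for the dual norm and $\rho_0$ for the uniform probability measure on $\Gamma$. One wishes to recover the map $y\mapsto u(y)$ from few calls to a solver. We quantify the decay of the $\psi_j$ by assuming that, for some $\sigma>0$,

$$B:=\Big\|\sum_{j\ge1}j^\sigma|\psi_j|\Big\|_{L^\infty(D)}<\infty. \tag{3}$$

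For inclusions, that is $\psi_j=b_j1_{D_j}$ with disjoint measurable sets $D_j$, this means $|b_j|\lesssim j^{-\sigma}$. The available results are of three kinds.

1. If $(\|\psi_j\|_{L^\infty})\in\ell^p$ with $p<1$, then (3) holds with $\sigma=1/p-1$ after reordering. Polynomial approximations converge at rate $\sigma$ in $L^\infty(\Gamma,X)$ and $\sigma+1/2$ in $L^2(\Gamma,X,\rho_0)$ [12].

2. Under (3) alone, Bachmayr, Cohen and Migliorati [7] obtain all rates below $\sigma-1/2$ for the absolutely summed Taylor series, and below $\sigma$ in $L^2(\Gamma,X,\rho_0)$. Their summability result for the $X$-norms of the Taylor coefficients is sharp for disjoint supports.

3. Chkifa, Cohen, Migliorati, Nobile and Tempone [11] analyzed least squares with random samples on downward closed polynomial spaces, and applied it to inclusions. Later sampling methods reach the $L^2$ rates of items 1 and 2, up to logarithms at most [2, 8, 13].

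Half an order separates items 1 and 2. Holomorphy alone does not remove this gap: for bounded holomorphic functions of infinitely many variables, a loss of $1/2$ in absolute convergence is unavoidable [9].

We remove the gap by summing the Taylor coefficients at each point $x$, before integrating over $D$. This requires a new elliptic estimate. Let $T_AF:=\nabla v$, where $v\in H^1_0$ solves $\operatorname{div}(A\nabla v)=\operatorname{div}F$. Our main result (Theorem 2) is that, for every bounded, measurable and pointwise coercive $A$,

$$\Big\|\Big(\sum_i|T_AF_i|^p\Big)^{1/p}\Big\|_{L^2(D)}\le \frac{Cp^2}{p-1}\Big\|\Big(\sum_i|F_i|^p\Big)^{1/p}\Big\|_{L^2(D)},\qquad 1<p<\infty. \tag{4}$$

By contrast, Meyers' examples [24] show that for each $p\neq2$ the operator $T_A$ may be unbounded on $L^p$. To our knowledge, earlier estimates of type (4) for general measurable coefficients require $p$ close to 2, or within the range of the scalar $L^p$ theory; see [5] and [21, §7]. The full range is available under regularity assumptions, or at large scales in periodic and random homogenization [3, 6, 18].

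In §2 we show that every measurable coefficient field has the Lipschitz regularity known from homogenization, except on a Carleson family of cubes. We use the compactness method of [6], the excess relative to harmonic coordinates of [18], and a stopping time in the spirit of [4]. In §3 we deduce (4), adapting the recursion of Lerner [22]. We apply it to Taylor expansions in §4. In §5 we analyze a least-squares method and prove lower bounds.

## 2 Lipschitz estimates outside a Carleson family of cubes

Let $E:=\mathbb R^{N\times q}$, and let $A$ be a measurable field of linear maps of $E$ such that

$$A(x)\xi\cdot\xi\ge|\xi|^2,\qquad |A(x)\xi|\le\kappa|\xi|,\qquad x\in\mathbb R^q,\ \xi\in E. \tag{5}$$

No symmetry is assumed, so complex equations are included by doubling $N$. A function $h\in H^1(Q,\mathbb R^N)$ is *$A$-harmonic* in $Q$ if $\operatorname{div}(A\nabla h)=0$ there.

For a cube $Q$, we denote by $tQ$ its concentric dilate, by $\langle g\rangle_Q$ the mean of $g$, and we set $\|g\|_Q:=\langle|g|^2\rangle_Q^{1/2}$. Matrices carry the Frobenius norm. The uncentered maximal operator over cubes is $M$, and $M_\beta g:=(M|g|^\beta)^{1/\beta}$. In §2 and §3, constants depend only on $q,N,\kappa$ unless indicated.

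We fix a cube $Q_0$ and let $\mathcal D$ be the set of its dyadic subcubes.

**Definition 1.** *A family $\mathcal S\subset\mathcal D$ is Carleson with constant $C$ if $\sum_{P\in\mathcal S,\,P\subset Q}|P|\le C|Q|$ for all $Q\in\mathcal D$.*

**Theorem 1.** *Under (5), there is a family $\mathcal S\subset\mathcal D$, Carleson with constant $C=C(q,N,\kappa)$, with the following property. Let $P\subset Q$ be cubes of $\mathcal D$ such that no $Q'\in\mathcal S$ satisfies $P\subsetneq Q'\subset Q$. Then every $A$-harmonic function $h$ in $3Q$ satisfies*

$$\|\nabla h\|_{3P}\le C\|\nabla h\|_{3Q}. \tag{6}$$

### 2.1 Harmonic coordinates and stopping cubes

The first lemma replaces Galerkin orthogonality when $A$ is not symmetric. It is a form of the Gurarii–James inequality [20]; see also [16].

**Lemma 1.** *Let $\Pi_0,\Pi_1,\dots$ be operators on a Hilbert space with $\|\Pi_k\|\le\kappa$ and $\Pi_i\Pi_j=\Pi_{\max(i,j)}$. Set $\Delta_k:=\Pi_k-\Pi_{k+1}$ and $\theta:=(1-\kappa^{-2})^{1/2}$. Then*

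$$\sum_{k<2^l}\|\Delta_kx\|^2\le4\kappa^2(1+\theta)^l\|x\|^2,\qquad l\ge0.$$

**Proof:** If $a\in\ker\Pi_j^*$ and $b\in\operatorname{ran}\Pi_j^*$, then $\|b\|\le\kappa\|b+ta\|$ for all $t$. Hence $|\langle a,b\rangle|\le\theta\|a\|\|b\|$ and $\|a+b\|^2\le(1+\theta)(\|a\|^2+\|b\|^2)$.

The vector $x_k:=\Delta_k^*\Delta_kx$ lies in $\ker\Pi_j^*$ if $k<j$, and in $\operatorname{ran}\Pi_j^*$ otherwise. Repeated bisection of the range $0\le k<2^l$ gives

$$\Big\|\sum_kx_k\Big\|^2\le(1+\theta)^l\sum_k\|x_k\|^2\le4\kappa^2(1+\theta)^l\sum_k\|\Delta_kx\|^2.$$

Since $\sum_k\|\Delta_kx\|^2=\langle x,\sum_kx_k\rangle$, the claim follows. ∎

For $S\in\mathcal D$ and $\xi\in E$, let $v_S^\xi$ be the $A$-harmonic function in $S$ with boundary values $x\mapsto\xi x$. Define the matrix field $G_S$ by $G_S\xi:=\nabla v_S^\xi$, and define $G'_S$ in the same way from $A^T$. Set

$$Z_S:=(G_S,\,G'_S,\,A^TG'_S)\ \text{ on } S,\qquad Z_S:=0\ \text{ elsewhere}.$$

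Then $\langle G_S\rangle_S=\langle G'_S\rangle_S=I$ and $\int|Z_S|^2\le C|S|$. The *children* of $S$ are the maximal dyadic cubes $P\subset S$ that satisfy at least one of

$$|\langle G_S\rangle_P-I|>\tfrac12,\qquad|\langle G'_S\rangle_P-I|>\tfrac12,\qquad\|Z_S\|_{3P}>K_0. \tag{7}$$

By the weak type inequality for $M$, we can fix $K_0$ so that the cubes satisfying the third condition cover at most half of $S$. In particular, $S$ is not its own child. Let $\mathcal T$ consist of $Q_0$, its children, their children, and so on.

**Lemma 2.** *The family $\mathcal T$ is Carleson.*

**Proof:** Fix $S\in\mathcal T$. Let $\mathcal T_k$ be its $k$-th generation of descendants, with $\mathcal T_0=\{S\}$, and let $m_k$ be the total measure of $\mathcal T_k$.

Let $V_k\subset L^2(S,E)$ be the closed span of the spaces $\nabla H^1_0(P,\mathbb R^N)$, $P\in\mathcal T_k$. Define $\Pi_kF\in V_k$ by $\int A(F-\Pi_kF)\cdot\phi=0$ for all $\phi\in V_k$. Since the $V_k$ decrease, these projections satisfy the assumptions of Lemma 1.

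For a constant field $\xi$, we have $\Pi_k\xi=\xi-G_P\xi$ on $P\in\mathcal T_k$, and this has mean zero on $P$. Thus, if $P'$ is a child of $P$,

$$(I-\langle G_P\rangle_{P'})\xi=\langle\Delta_k\xi\rangle_{P'}.$$

The cubes of $\mathcal T_{k+1}$ that satisfy the first condition in (7) therefore have total measure at most $4\sum_\xi\|\Delta_k\xi\|_{L^2}^2$, where $\xi$ runs over an orthonormal basis of $E$. The second condition is treated in the same way with $A^T$. By Lemma 1 and the choice of $K_0$,

$$m_{k+1}\le\tfrac12m_k+e_k,\qquad\text{with}\quad\sum_{k<2^l}e_k\le C(1+\theta)^l|S|.$$

As $(m_k)$ is nonincreasing, summation gives $2^lm_{2^l}\le C(1+\theta)^l|S|$. Since $\theta<1$, we get $m_{2^l}\le|S|/2$ for some $l=l(q,N,\kappa)$. This holds for every $S\in\mathcal T$, so iteration yields $\sum_km_k\le2^{l+1}|S|$. For a general $Q\in\mathcal D$, we sum this bound over the maximal cubes of $\mathcal T$ contained in $Q$. ∎

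For $Q\in\mathcal D$, let $S(Q)$ be the smallest cube of $\mathcal T$ containing $Q$. Relative to $S=S(Q)$, the cube $Q$ satisfies none of the conditions (7). Given $k\ge1$, we call $Q$ *$k$-good* if $3Q\subset S$ and

$$\operatorname{osc}_k(Z_S,Q):=\max_P|\langle Z_S\rangle_P-\langle Z_S\rangle_Q|\le1/k,$$

where $P$ runs over the dyadic cubes in $3Q$ whose side is $2^{-k}$ times that of $Q$. No cube of $\mathcal T$ is $k$-good.

**Lemma 3.** *The cubes that are not $k$-good form a Carleson family, with a constant depending also on $k$.*

**Proof:** We first note that every $Z\in L^2(Q_0)$ satisfies

$$\sum_{Q\in\mathcal D,\ 3Q\subset Q_0}|Q|\operatorname{osc}_k(Z,Q)^2\le C_k\|Z\|_{L^2}^2. \tag{8}$$

Indeed, write $Z=\sum_{i\ge0}Z_i$ in dyadic martingale differences, with $Z_i$ constant on the cubes of level $i$. Let $Q$ have level $j$. Then $\operatorname{osc}_k(Z_i,Q)=0$ if $i>j+k$, or if $3Q$ lies in a single cube of level $i$. In all cases $|Q|\operatorname{osc}_k(Z_i,Q)^2\le C_k\int_{3Q}|Z_i|^2$. The contributing cubes $3Q$ have bounded overlap and cover a fraction at most $C2^{i-j}$ of each cube of level $i$. Hence

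$$\Big(\sum_{Q\text{ of level }j}|Q|\operatorname{osc}_k(Z,Q)^2\Big)^{1/2}\le C_k\sum_{i\le j+k}2^{(i-j)/2}\|Z_i\|_{L^2},$$

and (8) follows from Young's inequality.

Now fix $Q_1\in\mathcal D$ and $S=S(Q_1)$, and consider the cubes $Q\subset Q_1$ with $S(Q)=S$ that are not $k$-good. Those with $3Q\not\subset S$ touch $\partial Q_1$, so their measures sum to at most $C|Q_1|$. By (8) applied to $Z_S1_{3Q_1}$, the measures of the others sum to at most $k^2C_kK_0^2|3Q_1|$.

Every other $Q\subset Q_1$ has $S(Q)\subset Q_1$. We apply the same bound to each cube of $\mathcal T$ contained in $Q_1$, and conclude by Lemma 2. ∎

### 2.2 Decay of the excess

**Lemma 4.** *There are $k,l,C$, depending only on $q,N,\kappa$, with the following property. Let $Q$ be $k$-good, $S=S(Q)$, and let $P\subset Q$ be dyadic with side $2^{-l}$ times that of $Q$. For every $A$-harmonic $h$ in $3Q$ there is $\xi\in E$ such that*

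$$|\xi|\le C\|\nabla h\|_{3Q},\qquad\|\nabla(h-v_S^\xi)\|_{3P}\le\tfrac12\|\nabla h\|_{3Q}.$$

**Proof:** The constants $l\ge2$ and $C$ are chosen below. Suppose that the claim fails for every $k$. After rescaling, $Q$ is the unit cube, and we have counterexamples $A_k$, $v_k^\xi$, $Z_k=(G_k,G'_k,A_k^TG'_k)$ and $h_k$, with $\|\nabla h_k\|_{3Q}=1$. We subtract from $h_k$ and $v_k^\xi$ their means on $3Q$.

Along a subsequence, $P$ is fixed, $h_k\rightharpoonup h$ in $H^1(3Q)$, and

$$A_k\nabla h_k\rightharpoonup\Phi,\qquad Z_k\rightharpoonup(G,G',H)\qquad\text{in }L^2(3Q).$$

Since $\operatorname{osc}_k(Z_k,Q)\to0$, the matrices $G,G',H$ are constant. Since (7) fails for $Q$, we have $|H|\le K_0$, and $G,G'$ have inverses of operator norm at most 2.

We apply the div-curl lemma [25] to both sides of the identity

$$G'_k\xi\cdot A_k\nabla h_k=A_k^TG'_k\xi\cdot\nabla h_k.$$

This gives $G'\xi\cdot\Phi=H\xi\cdot\nabla h$ for all $\xi$. Thus $\Phi=\bar A\nabla h$ with $\bar A:=(HG'^{-1})^T$. The same lemma, applied to $A_k^TG'_k\xi\cdot G'_k\xi\ge|G'_k\xi|^2$, and weak lower semicontinuity give $H\xi\cdot G'\xi\ge|G'\xi|^2$. Hence $\bar A$ satisfies (5) with constant $2K_0$.

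So $h$ solves a constant coefficient elliptic system in $3Q$, and $|\nabla h|+|\nabla^2h|\le C_1$ on $2Q$, with $C_1=C_1(q,N,\kappa)$. Let $x_P$ be the center of $P$ and $\xi:=G^{-1}\nabla h(x_P)$, so that $|\xi|\le2C_1$. By Rellich's theorem, $h_k-v_k^\xi$ converges in $L^2(3Q)$ to a function $g$ with $\nabla g=\nabla h-\nabla h(x_P)$. The oscillation of $g$ on $4P\subset2Q$ is $O(4^{-l})$. Caccioppoli's inequality yields

$$\limsup_k\|\nabla(h_k-v_k^\xi)\|_{3P}\le C_22^{-l},$$

with $C_2=C_2(q,N,\kappa)$. This is a contradiction if $C=2C_1$ and $C_22^{-l}<1/2$. ∎

**Proof of Theorem 1:** Take $k,l$ from Lemma 4, and let $\mathcal S$ be the family of cubes that are not $k$-good. It is Carleson by Lemma 3.

We may assume $P\ne Q$. All dyadic $Q'$ with $P\subsetneq Q'\subset Q$ are $k$-good, so they share the same cube $S=S(Q')$. Let $Q=Q^0\supset\dots\supset Q^L\supsetneq P$ be the longest dyadic chain whose sides decrease by the factor $2^{-l}$.

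Starting from $h_0=h$, Lemma 4 produces $A$-harmonic functions $h_{i+1}=h_i-v_S^{\xi_i}$ with

$$\|\nabla h_i\|_{3Q^i}\le2^{-i}\|\nabla h\|_{3Q},\qquad|\xi_i|\le C2^{-i}\|\nabla h\|_{3Q}.$$

Since $\|Z_S\|_{3Q^L}\le K_0$,

$$\|\nabla h\|_{3Q^L}\le\|\nabla h_L\|_{3Q^L}+K_0\sum_{i<L}|\xi_i|\le C\|\nabla h\|_{3Q}.$$

Finally $3P\subset3Q^L$ and $|P|\ge2^{-lq}|Q^L|$, which gives (6). ∎

## 3 Vector-valued gradient estimates

For $F\in L^2(\mathbb R^q,E)$, let $TF$ be the element of the $L^2$ closure of $\nabla C_c^\infty(\mathbb R^q,\mathbb R^N)$ such that $\operatorname{div}(A\,TF)=\operatorname{div}F$. We use the classical estimates of Meyers and Gehring [17, 24]. There is $p_0>2$, with conjugate exponent $\beta<2$, such that $T$ is bounded on $L^\beta$ and

$$\langle|\nabla h|^{p_0}\rangle_Q^{1/p_0}\le C\|\nabla h\|_{2Q},\qquad\|\nabla h\|_{3Q}\le C\langle|\nabla h|^\beta\rangle_{5Q}^{1/\beta}, \tag{9}$$

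whenever $h$ is $A$-harmonic in the larger cube.

**Lemma 5.** *For every cube $Q$ there is $W_Q\ge0$ with $\langle W_Q^{p_0}\rangle_Q\le C$, such that every $A$-harmonic $h$ in $3Q$ satisfies $|\nabla h|\le W_Q\|\nabla h\|_{3Q}$ a.e. in $Q$.*

**Proof:** Let $Q$ have unit side. For a cube $Q'$, let $\mathcal H(Q')$ be the Hilbert space of gradients of $A$-harmonic functions in $Q'$, with norm $\|\cdot\|_{Q'}$.

By Caccioppoli's inequality, restriction from $\mathcal H(Q')$ to a smaller concentric cube is dominated by the embedding of mean zero $H^1(Q')$ functions into $L^2(Q')$. Its singular values are therefore $O(i^{-1/q})$. The restriction $\mathcal H(3Q)\to\mathcal H(2Q)$ is a product of $q+1$ such maps, so its singular values satisfy $s_i\le Ci^{-1-1/q}$.

Let $e_i\in\mathcal H(3Q)$ be the corresponding orthonormal singular vectors and set $W_Q:=\sum_i|e_i|$. By (9), $\|W_Q\|_{L^{p_0}(Q)}\le C\sum_is_i\le C$. On $Q$ we have $\nabla h=\sum_ic_ie_i$ with $|c_i|\le\|\nabla h\|_{3Q}$. ∎

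The effect of the exceptional cubes of Theorem 1 can now be collected in one positive linear operator,

$$\mathcal Bg:=g+\sum_{P\in\mathcal S}\langle W_Pg\rangle_P1_P.$$

**Lemma 6.** *The operator $\mathcal B$, acting componentwise, is bounded on $L^2(Q_0,\ell^p)$ uniformly in $1\le p\le\infty$. If $Q\in\mathcal D$, $h$ is $A$-harmonic in $3Q$ and $g\ge0$, then*

$$\int_Q|\nabla h|\,g\le C\|\nabla h\|_{3Q}\int_Q\mathcal Bg. \tag{10}$$

**Proof:** Integrating over level sets, the Carleson property gives $\sum_{P\in\mathcal S}|P|\inf_P\Psi\le C\int\Psi$ for all $\Psi\ge0$. By Hölder's inequality, $\langle W_Pg\rangle_P\le C\inf_PM_\beta g$. Hence, for $g,\phi\ge0$,

$$\int\phi\,\mathcal Bg\le C\int M\phi\,M_\beta g\le C\|\phi\|_{L^2}\|g\|_{L^2}.$$

By positivity, $\|(\mathcal Bg_i)\|_{\ell^p}\le\mathcal B\|(g_i)\|_{\ell^p}$ pointwise. This proves the first claim.

Let $P$ be a maximal cube of $\mathcal S$ contained in $Q$. Lemma 5 and Theorem 1 give $|\nabla h|\le CW_P\|\nabla h\|_{3Q}$ on $P$, and $\int_PW_Pg\le\int_P\mathcal Bg$. Outside these cubes, Theorem 1 and Lebesgue differentiation give $|\nabla h|\le C\|\nabla h\|_{3Q}$ a.e. Adding the contributions proves (10). ∎

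**Lemma 7.** *If $F$ is bounded and supported in $5Q_0$, and $g\ge0$ is bounded and supported in $Q_0$, then*

$$\int|TF|\,g\le C\int M_\beta F\;M(\mathcal Bg). \tag{11}$$

**Proof:** For $Q\in\mathcal D$, set $U_Q:=T(F1_{5Q})$ and $\lambda_Q:=\langle|F|^\beta\rangle_{5Q}^{1/\beta}$. Select the maximal dyadic cubes $P\subset Q$ such that

$$\langle|F|^\beta+|U_Q|^\beta\rangle_{5P}>K_1\lambda_Q^\beta.$$

Since $T$ is bounded on $L^\beta$, we can fix $K_1$ so that they cover at most half of $Q$. On the remaining set $E_Q$ we have $|U_Q|\le C\lambda_Q$ a.e.

For a selected $P$, maximality gives $\langle|F|^\beta+|U_Q|^\beta\rangle_{5P}\le C\lambda_Q^\beta$, and then also $\langle|U_P|^\beta\rangle_{5P}\le C\lambda_Q^\beta$. The field $U_Q-U_P$ is the gradient of an $A$-harmonic function in $5P$, so $\|U_Q-U_P\|_{3P}\le C\lambda_Q$ by (9). Applying (10) on each $P$, we obtain

$$\int_Q|U_Q|\,g\le C\lambda_Q\int_Q\mathcal Bg+\sum_P\int_P|U_P|\,g.$$

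We iterate, starting from $Q_0$. Since $\int_P|U_P|g\le C|P|\|F\|_\infty\|g\|_\infty$, the remainder tends to zero. The sets $E_Q$ that arise are disjoint and satisfy $|E_Q|\ge|Q|/2$. Therefore

$$\sum_Q\lambda_Q\int_Q\mathcal Bg\le2\sum_Q\int_{E_Q}M_\beta F\;M(\mathcal Bg),$$

which gives (11). ∎

Meyers' estimate alone would put $M_\beta g$ in place of $M(\mathcal Bg)$ in (11), which would confine the next theorem to $\beta<p<p_0$.

For $F\in L^2(D,E)$, let $T_AF:=\nabla v$, where $v\in H^1_0(D,\mathbb R^N)$ solves $\operatorname{div}(A\nabla v)=\operatorname{div}F$.

**Theorem 2.** *Let $D$ be a bounded Lipschitz domain and let $A$ be measurable and satisfy (5) in $D$. Then (4) holds for all $1<p<\infty$ and all countable families $(F_i)$, with $C=C(D,N,\kappa)$.*

**Proof:** By monotone convergence we may take the family finite. Since $T_A^*=T_{A^T}$, we may assume $p\ge2$. Let $p'$ be the conjugate exponent. The Fefferman–Stein inequalities [15] give

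$$\|(M_\beta F_i)\|_{L^2(\ell^p)}\le C\|(F_i)\|_{L^2(\ell^p)},\qquad\|(Mg_i)\|_{L^2(\ell^{p'})}\le Cp\,\|(g_i)\|_{L^2(\ell^{p'})}.$$

The first constant is uniform by interpolation between $p=2$ and $p=\infty$. The second follows by duality from $\int(Mg)^{p'}\phi\le(Cp)^{p'}\int|g|^{p'}M\phi$.

We apply (11) to the pairs $(F_i,g_i)$, sum over $i$, and use Hölder's inequality and Lemma 6. By duality and density,

$$\|(T(F_i1_{5Q_0}))\|_{L^2(Q_0,\ell^p)}\le Cp\,\|(F_i)\|_{L^2(5Q_0,\ell^p)}.$$

Suppose that $\operatorname{div}(A\nabla v_i)=\operatorname{div}F_i$ in $5Q_0$, and extend $A$ by the identity outside $5Q_0$. Then $\nabla v_i-T(F_i1_{5Q_0})$ is the gradient of an $A$-harmonic function in $5Q_0$. Lemma 5 yields

$$\|(\nabla v_i)\|_{L^2(Q_0,\ell^p)}\le Cp\,\|(F_i)\|_{L^2(5Q_0,\ell^p)}+C\big\|\big(\|\nabla v_i\|_{L^2(5Q_0)}+\|F_i\|_{L^2(5Q_0)}\big)\big\|_{\ell^p}. \tag{12}$$

Now let $\nabla v_i=T_AF_i$. Then $\|\nabla v_i\|_{L^2(D)}\le\|F_i\|_{L^2(D)}$. Since $p\ge2$, Minkowski's inequality bounds the last term of (12) by $C\|(F_i)\|_{L^2(D,\ell^p)}$. This proves the estimate near each interior point.

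Near a boundary point, we flatten $\partial D$ by a bi-Lipschitz map and extend the $v_i$ by odd reflection. In a full cube, the extended functions solve a common system which satisfies (5) after normalization, with a constant depending on $\kappa$ and $D$. The data are transformed by a bounded linear map independent of $i$. So (12) applies there too, and a finite covering of $\overline D$ completes the proof. ∎

**Remark 1.** For a family of $J$ fields, choosing $p/(p-1)=2+\ln J$ gives

$$\Big\|\sum_{i\le J}|T_AF_i|\Big\|_{L^2}\le C\ln(2J)\Big\|\sum_{i\le J}|F_i|\Big\|_{L^2}.$$

This resembles the localization of electrical flows in finite networks [27], which suggested Theorem 2. There the logarithmic loss involves the size of the network, whereas here it involves only the number of fields.

## 4 Absolute convergence of Taylor expansions

We return to (1)–(3). Let $\mathcal F$ be the set of finitely supported multi-indices and $t_\nu:=\partial^\nu u(0)/\nu!$. We use the weights and index sets

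$$w_\nu:=\prod_{j:\,\nu_j\ne0}j\,e^{\sqrt{\nu_j}},\qquad\Lambda(\tau):=\{\nu\in\mathcal F:w_\nu\le\tau\}.$$

These sets are downward closed. Let $(L_\nu)$ be the Legendre basis, orthonormal for $\rho_0$, and let $\omega_\nu:=\|L_\nu\|_{L^\infty}=\prod_j\sqrt{2\nu_j+1}$. The quantity $K(\Lambda):=\sum_{\nu\in\Lambda}\omega_\nu^2$ of [11] satisfies, for every $\varepsilon>0$,

$$\#\Lambda(\tau)\le K(\Lambda(\tau))\le\tau^{1+\varepsilon}\sum_\nu\omega_\nu^2w_\nu^{-1-\varepsilon}=:C_\varepsilon\tau^{1+\varepsilon}. \tag{13}$$

The constant is finite because the sum factors into a product bounded by $\prod_j(1+Cj^{-1-\varepsilon})$.

**Theorem 3.** *Assume (2) and (3). For every $0<s<\sigma$,*

$$\Big\|\sum_{\nu\in\mathcal F}w_\nu^s|\nabla t_\nu|\Big\|_{L^2(D)}\le C\|f\|, \tag{14}$$

*with $C=C(D,r,R,B,\sigma,s)$. Moreover $u(y)=\sum_\nu t_\nu y^\nu$ for all $y\in\Gamma$.*

**Proof:** Fix $\theta\in(s/\sigma,1)$, and $p\in(1,2]$ whose conjugate exponent satisfies $(1-\theta)\sigma p'>1$. By Theorem 2, there is a common bound $C_p$ on $L^2(D,\ell^p)$ for the operators $T_b$ with complex coefficients satisfying $\operatorname{Re}b\ge r/2$ and $|b|\le2R$.

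Choose $c>0$ such that $4cB\le r$ and $2cBC_p\le1$, and set $\lambda_j:=\max\{1+c,cj^\sigma\}$. Let $J$ be the last index with $\lambda_J=1+c$.

Let $z\in\mathbb C^J$ with $|z_j|\le1+2c$. Then $b:=\bar a+\sum_{j\le J}z_j\psi_j$ satisfies the above bounds. For $\mu$ supported in $\{j>J\}$, let $t_\mu(z)$ be the Taylor coefficient at the origin of $u(z,\cdot)$. Differentiation of (1) gives

$$\nabla t_\mu(z)=-T_b\Big(\sum_{j:\,\mu_j\ne0}\psi_j\nabla t_{\mu-e_j}(z)\Big),\qquad\mu\neq0.$$

Let $S_k$ be the norm of $(\lambda^\mu\nabla t_\mu(z))_{|\mu|=k}$ in $L^2(D,\ell^p)$. The triangle inequality in $\ell^p$, used at each $x$, yields

$$S_k\le C_p\Big\|\sum_{j>J}\lambda_j|\psi_j|\Big\|_{L^\infty}S_{k-1}\le\tfrac12S_{k-1}.$$

Since $S_0\le2\|f\|/r$, we get $\sum_kS_k\le4\|f\|/r$.

Each $t_\mu$ is holomorphic near the closed polydisc of radius $1+2c$. For $\alpha\in\mathbb N_0^J$, Cauchy's formula and Minkowski's inequality give

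$$\|(\lambda^\mu\nabla t_{\alpha+\mu})_\mu\|_{L^2(\ell^p)}\le4(1+2c)^{-|\alpha|}\|f\|/r.$$

Multiplying by $\lambda^\alpha=(1+c)^{|\alpha|}$ and summing over $\alpha$, we obtain

$$\|(\lambda^\nu\nabla t_\nu)_{\nu\in\mathcal F}\|_{L^2(\ell^p)}\le C\|f\|. \tag{15}$$

We have $w_\nu^s\le C\lambda^{\theta\nu}$, because $\lambda_j^\theta\ge(ej)^s$ for large $j$ and $\lambda_j\ge1+c$ for the remaining ones. By the choice of $p$,

$$\sum_\nu\lambda^{-(1-\theta)p'\nu}=\prod_j\big(1-\lambda_j^{-(1-\theta)p'}\big)^{-1}<\infty.$$

So (14) follows from (15) by Hölder's inequality.

For finitely supported $y$, the Taylor series represents $u(y)$ by holomorphy. Setting the coordinates beyond the $d$-th to zero changes $a$ by at most $Bd^{-\sigma}$. Letting $d\to\infty$, the general case follows by (14) and dominated convergence. ∎

**Corollary 1.** *Assume (2) and (3), and let $0<s<\sigma$. Then*

$$\sup_{y\in\Gamma}\Big\|u(y)-\sum_{\nu\in\Lambda(\tau)}t_\nu y^\nu\Big\|_X\le\Big\|\sum_{\nu\notin\Lambda(\tau)}|\nabla t_\nu|\Big\|_{L^2}\le C\|f\|\tau^{-s}.$$

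*The Taylor coefficients of $\varphi(u(y))$, for any $\varphi\in X'$, and those of $\int_D|\nabla u(y)|^2$, belong to $\ell^p$ whenever $1/p<1+\sigma$.*

**Proof:** The first claim is immediate from (14). For the second, write $\varphi(v)=\int H\cdot\nabla v$ with $H\in L^2$, and note that $w_{\nu+\mu}\le w_\nu w_\mu$. In both cases (14) shows that the coefficients satisfy $\sum_\nu w_\nu^s|c_\nu|<\infty$. We conclude by Hölder's inequality, since $\sum_\nu w_\nu^{-1-\varepsilon}<\infty$. ∎

By (13), every uniform rate below $\sigma$ is reached, on index sets that do not depend on the problem. Related bounds for Kolmogorov widths under holomorphic maps are given in [23]. The next section relies on the absolute convergence in (14).

## 5 Discrete least-squares approximation

### 5.1 A penalized method for real-valued functions

Let $\rho$ be any Borel probability measure on $\Gamma$; its coordinates need not be independent. We draw independent points $y^1,\dots,y^n$ from $\rho_0$ and $y^{n+1},\dots,y^{2n}$ from $\rho$. We set

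$$\|g\|_n^2:=\frac1n\sum_{i=1}^{2n}|g(y^i)|^2,\qquad\|g\|_1:=\sum_\nu\omega_\nu|g_\nu|\quad\text{for }g=\sum_\nu g_\nu L_\nu,$$

and use $\|\cdot\|_n$ for vectors of $\mathbb R^{2n}$ as well. The norm $\|\cdot\|_1$, taken from [26], dominates the uniform norm. Monomials have nonnegative Legendre coefficients, so evaluation at $(1,1,\dots)$ gives $\|y^\nu\|_1=1$.

Fix $\gamma>1$, and let

$$V:=\operatorname{Span}\{y^\nu:\nu\in\Lambda(n^\gamma)\},\qquad m:=\Big\lfloor\frac n{C_0\gamma\ln^3n}\Big\rfloor,\qquad\alpha:=\frac1{8\sqrt m},$$

where $C_0\ge1$ is a large absolute constant. We assume that $n\ge3$ is large enough that $m\ge1$. Given data $\mathbf z\in\mathbb R^{2n}$, we use the weighted square-root lasso of [1],

$$\mathcal R\mathbf z:=\operatorname*{argmin}_{g\in V}\ \|\mathbf z-g\|_n+\alpha\|g\|_1. \tag{16}$$

Among the minimizers we take the one of least $L^2(\rho_0)$ norm. This defines a Borel map with $\|\mathcal R\mathbf z\|_1\le\|\mathbf z\|_n/\alpha$.

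We use the following result [10, Theorem 2.13], in which $\delta_0,c_0,c_1$ are absolute constants. Let $Y^1,\dots,Y^n$ be independent copies of a random vector $Y\in\mathbb R^J$ with $|Y_\nu|\le\omega_\nu$. Let $\mathcal C$ be a set of vectors with $\sum_\nu\omega_\nu|c_\nu|\le\sqrt b$, let $0<\delta<\delta_0$, and suppose that $n\ge c_0\delta^{-2}b\ln(eJ)\ln^2(b/\delta)$. Then, with probability at least $1-2e^{-\delta^2n/b}$,

$$\sup_{c\in\mathcal C}\Big|\frac1n\sum_{i=1}^n(c\cdot Y^i)^2-\mathbb E(c\cdot Y)^2\Big|\le c_1\delta\Big(1+\sup_{c\in\mathcal C}\mathbb E(c\cdot Y)^2\Big).$$

No assumption is made on the covariance of $Y$.

**Lemma 8.** *With probability at least $1-4e^{-\ln^3n}$,*

$$\|g\|_{L^2(\mu)}\le2\|g\|_n+2\alpha\|g\|_1,\qquad g\in V,\quad\mu\in\{\rho_0,\rho\}. \tag{17}$$

**Proof:** We apply the above result to the half of the sample drawn from $\mu$. We take $Y=(L_\nu(y))_{\nu\in\Lambda(n^\gamma)}$, $b=16m$, and a fixed $\delta$ with $2c_1\delta\le3/4$. The set $\mathcal C$ corresponds to the $g\in V$ with $\|g\|_{L^2(\mu)}=1$ and $\|g\|_1\le4\sqrt m$. By (13), the condition on $n$ and the probability bound hold when $C_0$ is large.

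By homogeneity, $\|g\|_{L^2(\mu)}\le2\|g\|_n$ whenever $\|g\|_1\le4\sqrt m\|g\|_{L^2(\mu)}$. For all other $g$, we have $\|g\|_{L^2(\mu)}\le2\alpha\|g\|_1$. ∎

**Lemma 9.** *Assume (17), and let $0<\tau\le n^\gamma$ satisfy $K(\Lambda(\tau))\le m$. Let $z(y)=\sum_\nu c_\nu y^\nu$ with $H:=\sum_\nu w_\nu^s|c_\nu|<\infty$, where $s>0$. For data $\mathbf z=(z(y^i)+e_i)_i$, set $\eta:=\sqrt2Hn^{-\gamma s}+\|e\|_n$. Then*

$$\|z-\mathcal R\mathbf z\|_{L^2(\rho)}\le9\eta+Hm^{-1/2}\tau^{-s},\qquad\sup_\Gamma|z-\mathcal R\mathbf z|\le33\sqrt m\,\eta+4H\tau^{-s}.$$

**Proof:** Write $z=z_0+z_1+z_2$, collecting the monomials with indices in $\Lambda:=\Lambda(\tau)$, in $\Lambda(n^\gamma)\setminus\Lambda$, and outside $\Lambda(n^\gamma)$. Then $\|z_1\|_1\le H\tau^{-s}$ and $\sup|z_2|\le Hn^{-\gamma s}$.

Set $g:=\mathcal R\mathbf z-z_0-z_1$, and let $g_\Lambda$ be its Legendre truncation to $\Lambda$. Comparison with $z_0+z_1$ in (16) gives

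$$\|g\|_n+\alpha\big(\|z_0+z_1+g\|_1-\|z_0+z_1\|_1\big)\le2\eta.$$

Since $\Lambda$ is downward closed, the Legendre coefficients of $z_0$ are supported in $\Lambda$. The bracket is therefore at least $\|g\|_1-2\|g_\Lambda\|_1-2\|z_1\|_1$. By the Cauchy–Schwarz inequality and (17) for $\rho_0$,

$$2\alpha\|g_\Lambda\|_1\le2\alpha\sqrt m\,\|g\|_{L^2(\rho_0)}\le\tfrac12\big(\|g\|_n+\alpha\|g\|_1\big).$$

It follows that $\|g\|_n+\alpha\|g\|_1\le4\eta+4\alpha H\tau^{-s}$. The first estimate now follows from (17) for $\rho$, and the second from $\sup|g|\le\|g\|_1$. ∎

### 5.2 Convergence for the parametric problem

Let $u^i\in X$ be computed solutions with $\|u^i-u(y^i)\|_X\le\delta$. For a.e. $x\in D$, we apply $\mathcal R$ to each of the $q$ components of the data $(\nabla u^i(x))_i$. This gives a field $G(x,y)$, polynomial in $y$, with coefficients in $L^2(D)$. Sparse recovery at individual points of $D$ goes back to [14].

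We define $\tilde u(y)\in X$ by letting $\nabla\tilde u(y)$ be the orthogonal projection of $G(\cdot,y)$ onto $\nabla X$. The construction uses no knowledge of $\bar a$, $\psi_j$ or $f$.

**Theorem 4.** *For any $\rho$, with probability at least $1-4e^{-\ln^3n}$, the following holds simultaneously for all problems (1)–(3) with $1+1/\sigma\le\gamma$ and all $0<s<\sigma$:*

$$\|u-\tilde u\|_{L^2(\Gamma,X,\rho)}\le C\big(\|f\|n^{-s-1/2}+\delta\big),\qquad\sup_{y\in\Gamma}\|u(y)-\tilde u(y)\|_X\le C\big(\|f\|n^{-s}+\sqrt n\,\delta\big).$$

*The constant depends only on $D,r,R,B,\sigma,s,\gamma$.*

**Proof:** Assume (17). Choose $s_1$ with $\max\{s,\sigma/2\}<s_1<\sigma$, and $\varepsilon>0$ with $s_1/(1+\varepsilon)>s$. Let $\tau:=(m/C_\varepsilon)^{1/(1+\varepsilon)}$. Then $K(\Lambda(\tau))\le m$ by (13), and

$$m^{-1/2}\tau^{-s_1}\le Cn^{-s-1/2},\qquad n^{-\gamma s_1}\le n^{-s-1/2}.$$

By Theorem 3, the function $H(x):=\sum_\nu w_\nu^{s_1}|\nabla t_\nu(x)|$ satisfies $\|H\|_{L^2}\le C\|f\|$. The data errors $e_i(x):=\nabla(u^i-u(y^i))(x)$ satisfy $\int_D\|e(x)\|_n^2dx\le2\delta^2$.

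We apply Lemma 9 with exponent $s_1$ to the components of $\sum_\nu\nabla t_\nu(x)y^\nu$, square, and integrate over $D$. This proves both bounds for $\nabla u-G$. Projection onto $\nabla X$ does not increase the error. ∎

When $\rho=\rho_0$, the sample is the i.i.d. uniform sample of [11]. In general, the method needs solutions at points outside the support of $\rho$.

### 5.3 Lower bounds

The first bound below follows the Gaussian method of [19]; see [2] for related bounds on holomorphic classes. The second is close to the examples with disjoint supports in [7].

**Proposition 1.** *Let $\sigma>0$, and consider the problems with $\bar a=1$ and $B\le1/2$.*

*(i) Fix $D$ and $f$. Any measurable method using $n$ exact evaluations of $u$, possibly adaptive and randomized, has worst-case expected error at least $c\|f\|n^{-\sigma-1/2}$ in $L^2(\Gamma,X,\rho_0)$ and at least $c\|f\|n^{-\sigma}$ in the uniform norm, with $c=c(\sigma)>0$.*

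*(ii) There is an inclusion problem in this class such that, for all $n\ge1$ and every $n$-dimensional space $X_n\subset X$,*

$$\Big(\int_\Gamma\operatorname{dist}(u(y),X_n)^2d\rho_0\Big)^{1/2}\ge\frac{c\,n^{-\sigma}}{\ln(n+1)}.$$

**Proof:** (i) Take constants $\psi_j=b_j$ for $j\le2n$, and $\psi_j=0$ otherwise. Then $u_b(y)=u(0)/(1+b\cdot y)$, so an evaluation reveals only $b\cdot y$.

Let $b=t\zeta$, with $\zeta$ standard Gaussian in $\mathbb R^{2n}$ and $t=(2n)^{-1-\sigma}/32$. By Markov's inequality, $b$ falls outside the class with probability at most $1/16$. We extend the method arbitrarily to such inputs.

Conditionally on the observations and on the internal randomness of the method, $\zeta$ is Gaussian, and its covariance is an orthogonal projection $\Pi$ of rank at least $n$. Let $\zeta'$ be a conditionally independent copy, $b'=t\zeta'$, and $S:=\|\zeta-\zeta'\|_{\ell^1}$. Conditionally,

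$$\mathbb ES=\frac2{\sqrt\pi}\sum_j\sqrt{\Pi_{jj}}\ge n,\qquad\mathbb ES^2\le\frac\pi2(\mathbb ES)^2.$$

The Paley–Zygmund inequality gives $\Pr(S\ge n/2)\ge1/(2\pi)$. Thus, with probability at least $1/(2\pi)-1/8>0$, both $b$ and $b'$ are in the class and $\|b-b'\|_{\ell^1}\ge tn/2$. On this event,

$$\|u_b(y)-u_{b'}(y)\|_X\ge\tfrac49\|f\|\,|(b-b')\cdot y|.$$

The function $(b-b')\cdot y$ has uniform norm at least $tn/2$, and $L^2(\rho_0)$ norm at least $t\sqrt{n/24}$. The method returns the same output for $b$ and $b'$, so the triangle inequality gives both bounds.

(ii) Let $D$ be the unit ball, $f=q$ and $\psi_j=\frac12j^{-\sigma}1_{D_j}$. Here the $D_j$ are disjoint concentric shells with $\int_{D_j}|x|^2dx=c/(j\ln^2(j+1))$. Then $\nabla u=-x/a$.

The Legendre coefficients $u_{e_j}$ have gradients supported in $D_j$. They are therefore orthogonal in $X$, and

$$\|u_{e_j}\|_X^2\ge a_j:=c'j^{-2\sigma-1}\ln^{-2}(j+1).$$

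Let $\pi_j\in[0,1]$ be the squared norm of the projection of $u_{e_j}/\|u_{e_j}\|_X$ onto $X_n$, so that $\sum_j\pi_j\le n$. By Bessel's inequality,

$$\int_\Gamma\operatorname{dist}(u,X_n)^2d\rho_0\ge\sum_ja_j(1-\pi_j)\ge\sum_{j>n}a_j\ge na_{2n}.\qquad∎$$

Part (ii) applies to best $n$-term polynomials, to reduced bases, and to every method whose output is a linear combination of $n$ computed solutions, such as the Hilbert-valued least squares of [11]. Theorem 4 is not subject to this bound, because the way it combines the solutions varies with $x$.

## 6 Conclusion

For elliptic systems with bounded, measurable, pointwise coercive coefficients on Lipschitz domains, the Meyers restriction does not apply to the summation exponent in $L^2(D,\ell^p)$. For affine parametric problems under (2) and (3), it follows that the pointwise size of the $\psi_j$ gives the same sampling exponents, $\sigma$ and $\sigma+1/2$, as the summability of their norms. No regularity of the inclusions, smallness of the contrast or independence of the parameters is required.

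The endpoint $s=\sigma$ is not reached, and the compactness argument in Lemma 4 gives no explicit dependence on the contrast. The rates count evaluations of the parametric solver. They do not count the convex problems (16), whose size is polynomial in $n$, or the projection onto gradients.
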